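# Rank Reversal in Aggregated Abductive Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Abductive explanations can be aggregated into feature importance scores with axiomatic guarantees. We ask whether these scores rank the features of a *linear* model by their contributions to the prediction. For the Holler-Packel and Deegan-Packel indices, the answer has a phase transition. Suppose the $n$ contributions are independent with bounded densities. If their total is less than twice what the prediction requires, both indices recover the correct order exactly. If it is more than twice, both give exactly the reverse order, apart from the $O(\log n)$ weakest features. For the Holler-Packel index, we locate the transition up to a vanishing additive error. We also prove a deterministic version, in which the scores follow an explicit logistic curve. Finally, we characterize the size-weighted counts of explanations that never invert two features: their weights must decay factorially.

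## 1 Introduction

An abductive explanation is a minimal set of features whose values guarantee a prediction (Ignatiev et al., 2019). One prediction can have exponentially many of them, so Biradar et al. (2023) summarize them as importance scores. Their Holler-Packel index counts the explanations containing a feature, their Deegan-Packel index discounts each explanation by its size, and their Responsibility index looks only at the smallest one. Each index is characterized by axioms, and is evaluated through the ranking of features it produces.

For most models there is no agreed ranking to compare against. Linear models are an exception: a feature that contributes more to the score can replace a weaker one in any sufficient set. Do the indices recover this order?

**Example 1.1.** A fraud detector has two severe indicators worth 20 points each and six mild indicators worth 10 points each. A transaction triggers all eight, for 100 points.

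If an alert requires 60 points, a severe indicator lies in 30 explanations and a mild one in 26. Their Deegan-Packel scores are $6.75$ and about $5.42$.

If an alert requires 40 points, a severe indicator lies in 16 explanations and a mild one in 20. Their Deegan-Packel scores are $5.5$ and about $5.83$. Both indices now put every mild indicator above every severe one.

We show that this example is typical of large linear models, and that the change occurs when the requirement is half of the total.

### 1.1 Our Contributions

**A phase transition.** For random contributions, we determine the sign of the difference between consecutive scores, on both sides of a sharp threshold (Theorems 3.2 and 3.3). The reversal can be as complete as any linear model permits. In that case the *third weakest* feature is ranked first (Proposition 3.4).

**A limit law.** For all contributions of comparable size, with no randomness, the normalized scores are close to a logistic function of the contribution (Theorem 3.5). This function is decreasing below the threshold.

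**A remedy.** We find all ways of weighting explanations by size that avoid inversions (Theorem 3.7). One of them keeps the monotonicity, symmetry and null feature axioms of Biradar et al., and ties two features of a linear model only if they are interchangeable.

### 1.2 Related Work

Marques-Silva et al. (2020) describe the abductive explanations of a linear model by a knapsack constraint. The Holler-Packel index appears in their work as a heuristic, and in that of Yu et al. (2023) as *formal feature attribution*. Létoffé et al. (2024) give a small instance on which its ranking is counterintuitive.

In voting theory, it has long been known that the indices of Deegan and Packel (1978) and Holler (1982) can favor a lighter player over a heavier one. Felsenthal and Machover (1998) regard this failure of *local monotonicity* as disqualifying, while Holler and Napel (2004) defend it. Brams and Fishburn (1995) study when size is a disadvantage in minimal winning coalitions. Freixas and Kurz (2016) identify classes of games without inversions, and bound how much Banzhaf index must be mixed in to remove them. Aleandri et al. (2023) show that a lexicographic ranking by minimal winning coalitions avoids them.

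These works concern particular games, special classes or worst cases. Random weights have been studied for the Shapley value (Filmus et al., 2016) and the Banzhaf index (Boratyn et al., 2019), neither of which has inversions. We know of no earlier result on the typical Holler-Packel or Deegan-Packel ranking of a large game.

Our analytic tools are classical: exponential tilting with local limit estimates (Petrov, 1975), and the entropy approach to conditional limit theorems (Csiszár, 1984).

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the features, $f$ a binary model and $\vec x$ a point. A set $S\subseteq N$ is *sufficient* if $f(\vec y)=f(\vec x)$ whenever $\vec y_S=\vec x_S$. We write $\mathcal M$ for the family of minimal sufficient sets, or *explanations*, and $\mathcal M_i$ for those containing $i$. We abbreviate $S\cup\{i\}$ to $S+i$.

Given positive numbers $\omega(1),\dots,\omega(n)$, the *size-weighted* aggregator is
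$$\beta^\omega_i=\sum_{S\in\mathcal M_i}\omega(|S|).$$
Every such aggregator satisfies the Minimal Monotonicity, Symmetry and Null Feature axioms of Biradar et al. The main cases are:

- the Holler-Packel index $\eta$, with $\omega(k)=1$;
- the Deegan-Packel index $\phi$, with $\omega(k)=1/k$;
- the geometric index $\gamma^t$ for $0<t\le1$, with $\omega(k)=t^k$.

Note that $\eta=\gamma^1$ and $\phi=\int_0^1\gamma^t\,dt/t$. The Responsibility index is $\rho_i=\max_{S\in\mathcal M_i}1/|S|$, or $0$ if $\mathcal M_i$ is empty.

### 2.1 Linear Models as Weighted Voting Games

A *linear model* predicts $1$ if and only if $\sum_k g_k(x_k)\ge\theta$, where each $g_k$ attains its minimum and maximum. This includes scorecards, naive Bayes classifiers and logistic regression on bounded features.

When $f(\vec x)=1$, define the *weight* of feature $k$ and the *quota* by
$$w_k=g_k(x_k)-\min g_k,\qquad q=\theta-\sum_k\min g_k .$$
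Then $S$ is sufficient exactly when $w(S)=\sum_{k\in S}w_k\ge q$ (Marques-Silva et al., 2020). The case $f(\vec x)=0$ is symmetric, with a strict inequality that can be absorbed by raising $q$ slightly.

Write $W=w(N)$, assume $0<q\le W$, and number the features so that $w_1\le\dots\le w_n$. Then $S\in\mathcal M$ if and only if
$$w(S)\ge q>w(S)-w_{\min S}.\tag{1}$$

We call the weights *$K$-random* if, before sorting, they are independent and have densities at most $K$ on $[0,1]$. They need not be identically distributed. For example, fix any linear model on $[0,1]^n$ with coefficients of magnitude in $[1/K,1]$. A uniformly random input then has $K$-random weights.

## 3 How Aggregators Rank the Features of a Linear Model

| Aggregator | $\omega(k)$ | Ranking by weight |
|---|---|---|
| Holler-Packel | $1$ | reversed below $q\approx W/2$ |
| Deegan-Packel | $1/k$ | reversed below $q\approx W/2$ |
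| Geometric | $t^k$ | reversed below $q\approx tW/(1+t)$ |
| Factorial | $(n-k)!$ | never inverted; only interchangeable features tie |
| Responsibility | not size-weighted | never inverted; all of a smallest explanation ties |

*Table 1: Summary of the results. The first three rows are for random weights. Proofs are in Appendix A.*

We start with an exact formula for consecutive features. For $i<n$, let
$$\mathcal U_i=\{U\subseteq N\setminus\{i,i+1\}:\ q-w_{i+1}\le w(U)<q-w_i\}.$$
These are the sets that feature $i+1$ makes sufficient and feature $i$ does not.

**Lemma 3.1.** *For every linear model,*
$$\beta^\omega_{i+1}-\beta^\omega_i=\sum_{U\in\mathcal U_i}\Big[\omega(|U|+1)-\big(\min(U+i)-1\big)\,\omega(|U|+2)\Big].$$
*In particular, $\eta_{i+1}-\eta_i=\sum_{U\in\mathcal U_i}\big(2-\min(U+i)\big)$, and so $\eta_1\le\eta_2\le\eta_3$.*

The formula shows why a threshold appears. If a typical $U$ contained each light feature independently with probability $p$, its first element would have mean $1/p$. For large $i$, the sum would therefore change sign at $p=1/2$.

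### 3.1 The Holler-Packel and Deegan-Packel Indices

**Theorem 3.2.** *Fix $K\ge1$, $\varepsilon\in(0,\frac12)$ and $t_0\in(0,1]$. Let $(\beta,\kappa)$ be either $(\gamma^{t_0},\frac{t_0}{1+t_0})$ or $(\phi,\frac12)$. There is a constant $C$ such that, for $K$-random weights, the following hold with probability $1-O(1/n)$, simultaneously for all $q\in[\varepsilon W,(1-\varepsilon)W]$.*

*(a) If $q\ge\kappa W+C\log n$, then $\beta_1<\beta_2<\dots<\beta_n$.*

*(b) If $q\le\kappa W-C\log n$, then $\beta_i>\beta_{i+1}$ for every $i>C\log n$.*

Here $W$ is of order $n$, and $\kappa=\frac12$ for both $\eta$ and $\phi$. In case (b), the strongest feature is ranked below all but $O(\log n)$ of the others. Discounting long explanations at a fixed exponential rate only moves the threshold.

The quota is fixed by the model and the predicted class, while $W$ grows with the evidence for that class. The reversal thus affects the most confident predictions. The quotas of the two classes add up to the range of the score, so only the class with the smaller quota can be affected.

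For the Holler-Packel index, the threshold can be located much more precisely. Let
$$q^*=\frac W2-\frac{\sum_\ell2^{-\ell}w_\ell\sum_{k<\ell}w_k}{2\sum_\ell2^{-\ell}w_\ell}.$$
Exchanging the order of summation shows that $\frac W2-\frac12\le q^*\le\frac W2$.

**Theorem 3.3.** *Fix $K$ and $\varepsilon$. There is a constant $C$ such that, for $K$-random weights, the following holds with probability $1-O(1/n)$. For all $q\in[\varepsilon W,(1-\varepsilon)W]$ with $|q-q^*|\ge C(\log n)^3/n$, and all $i>C\log n$, the difference $\eta_{i+1}-\eta_i$ has the sign of $q-q^*$.*

Thus a vanishing change in the model's threshold reverses the order of $n-O(\log n)$ features.

By Lemma 3.1, the three lightest features are never inverted. This is the only obstruction to a full reversal.

**Proposition 3.4.** *Let the weights be $K$-random and supported on $[\frac12,1]$. With probability $1-O(1/n)$, for all $q\in[\varepsilon W,W/6]$,*
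$$\eta_1\le\eta_2\le\eta_3>\eta_4>\dots>\eta_n .$$

### 3.2 Arbitrary Weights

Integer scorecards such as Example 1.1 have weights with arithmetic structure, and Theorem 3.2 does not cover them. The next result does. Let $\sigma(z)=1/(1+e^{-z})$, and normalize the scores as
$$\bar\beta_i=\beta_i^\omega\Big/\sum_{S\in\mathcal M}\omega(|S|).$$

**Theorem 3.5.** *Fix $a,\varepsilon>0$. Let $n\ge2$, let all weights lie in $[a,1]$, and let $q\in[\varepsilon W,(1-\varepsilon)W]$. Define $\lambda$ by $\sum_kw_k\sigma(\lambda w_k)=q$, and put $\Gamma=\max\omega/\min\omega$. Then*
$$\sum_{i\in N}\big(\bar\beta_i-\sigma(\lambda w_i)\big)^2\le C\log n+\tfrac12\log\Gamma,$$
*where $C$ depends only on $a$ and $\varepsilon$.*

We have $\Gamma=1$ for $\eta$ and $\Gamma=n$ for $\phi$. Both indices are therefore approximated, with mean squared error $O(\log n/n)$, by solving one equation in one variable.

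The parameter $\lambda$ has the sign of $q-W/2$. If $q\le(\frac12-\varepsilon)W$, then $\lambda\le-4\varepsilon$, and the curve is strictly decreasing. For any fixed $\delta>0$, we can then discard $O(\log n)$ features so that, among the rest, $w_i\ge w_j+\delta$ implies $\eta_i<\eta_j$ and $\phi_i<\phi_j$.

### 3.3 The Responsibility and Factorial Indices

The order of the weights has an analogue for every model (Isbell, 1958). Feature $i$ *dominates* $j$ if, for all $T\subseteq N\setminus\{i,j\}$, sufficiency of $T+j$ implies sufficiency of $T+i$. Two features that dominate each other are *interchangeable*. In a linear model, $w_i\ge w_j$ implies that $i$ dominates $j$.

**Dominance:** if $i$ dominates $j$, then $\beta_i\ge\beta_j$.

**Proposition 3.6.** *The Responsibility index satisfies Dominance.*

However, the Responsibility index ties all features of a smallest explanation. In the setting of Theorem 3.2, these include the $\Omega(n)$ heaviest features. Size-weighted aggregators can avoid such ties.

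**Theorem 3.7.** *For a fixed number of features $n$, the following are equivalent.*

1. *$\beta^\omega$ satisfies Dominance on all models.*
2. *On all linear models, $w_i\ge w_j$ implies $\beta^\omega_i\ge\beta^\omega_j$.*
3. *$\omega(k)\ge(n-k-1)\,\omega(k+1)$ for $1\le k\le n-2$.*

*If all inequalities in (3) are strict, then $\beta^\omega_i>\beta^\omega_j$ whenever $i$ dominates $j$ and the two are not interchangeable.*

The *factorial index*, with $\omega(k)=(n-k)!$, satisfies the strict inequalities. The lexicographic ranking of Aleandri et al. (2023) corresponds to the limit of infinitely fast decay, and Theorem 3.7 gives the exact rate needed. Letting $n$ grow in (3) also shows that no positive weights chosen independently of $n$ satisfy Dominance.

## 4 Conclusion and Future Work

The axioms behind the Holler-Packel and Deegan-Packel indices do not protect their rankings. On a typical large linear model, the ranking is exactly right on one side of a threshold and almost exactly backwards on the other. The Responsibility and factorial indices avoid this. For a linear model, comparing $W$ with $2q$ indicates which regime a prediction is in.

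Our limit theorems require $q/W$ to stay away from $0$ and $1$, so they do not cover points very close to the decision boundary. It would be useful to understand that case, and to learn whether tree ensembles have a similar transition.

## A Proofs for Section 3

### A.1 Consecutive Features

**Proof of Lemma 3.1.** Let $I=[q-w_{i+1},q-w_i)$, $T\subseteq N\setminus\{i,i+1\}$ and $j\in\{i,i+1\}$. If $T$ has no element below $i$, then (1) gives
$$\mathbf 1[T+j\in\mathcal M]=\mathbf 1[w(T)\ge q-w_j]-\mathbf 1[w(T)\ge q].$$
If $\ell=\min T<i$, it gives
$$\mathbf 1[T+j\in\mathcal M]=\mathbf 1[w(T)\ge q-w_j]-\mathbf 1[w(T)-w_\ell\ge q-w_j].$$
Explanations containing both $i$ and $i+1$ cancel in the difference of scores. Hence
$$\beta^\omega_{i+1}-\beta^\omega_i=\sum_T\omega(|T|+1)\Big(\mathbf 1[w(T)\in I]-\mathbf 1\big[\min T<i,\ w(T)-w_{\min T}\in I\big]\Big).\tag{2}$$
The positive terms are indexed by $\mathcal U_i$. The negative terms are indexed by the sets $T=U+\ell$ with $U\in\mathcal U_i$ and $\ell<\min(U+i)$. This gives the formula. For $i\le2$ we have $\min(U+i)\le2$, which gives the last claim. ∎

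### A.2 Random Weights

In Sections A.2 and A.3, $n$ is large, and all constants depend only on $K$, $\varepsilon$ and $t_0$. The letter $c$ denotes a positive constant that may change between occurrences.

**Lemma A.1.** *There is $c_0>0$ such that $K$-random weights satisfy the following with probability $1-O(1/n)$.*

*(G1) $w_1\ge n^{-3}$, and $w_{k+1}-w_k\ge n^{-3}$ for all $k<n$.*

*(G2) $\sum_k\sin^2(sw_k/2)\ge c_0n$ whenever $1\le|s|\le n^{12}$.*

*Proof.* A given weight is within $n^{-3}$ of $0$, or of another given weight, with probability at most $2Kn^{-3}$. A union bound gives (G1).

Fix $|s|\ge1$ and put $\delta=1/(28K)$. The set $\{w\in[0,1]:|\sin(sw/2)|\le\delta\}$ is covered by at most $|s|/2\pi+2$ intervals of length $2\pi\delta/|s|$. Its measure is thus at most $14\delta$, so each unsorted summand in (G2) has mean at least $\delta^2/2$. By Hoeffding's inequality, the sum is at least $\delta^2n/4$ with probability $1-e^{-cn}$. The sum is $(n/2)$-Lipschitz in $s$. A union bound over a grid of spacing $\delta^2/4$ gives (G2) with $c_0=\delta^2/8$. ∎

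From now on we fix weights satisfying (G1) and (G2). Taking $s=1$ gives $W\ge\sum_kw_k^2\ge4c_0n$.

Put $\Lambda=1/(c_0\varepsilon t_0)$. For $t\in[t_0/2,t_0]$ and $|\lambda|\le\Lambda$, let
$$p_k=\frac{te^{\lambda w_k}}{1+te^{\lambda w_k}}.$$
These numbers lie in $[c_1,1-c_1]$ for a constant $c_1\in(0,\frac12]$. Let $L=\lceil C_0\log n\rceil$, with the constant $C_0$ large enough that
$$(1-c_1)^{L-2}\le n^{-10}\qquad\text{and}\qquad e^{-L(\varepsilon W-1)/n}\le n^{-10}.\tag{3}$$

Fix $i<n$, and split the features other than $i$ and $i+1$ into
$$A=\{1,\dots,L\}\setminus\{i,i+1\},\qquad B=\{L+1,\dots,n\}\setminus\{i,i+1\}.$$
Let $P$ be the law of a random set containing each $k$ independently with probability $p_k$. Let $X$ be the weight of its part in $B$, and let $\mu=\mathbb EX$.

**Lemma A.2.** *There is a smooth function $\psi\ge0$ with the following properties.*

*(i) $P(X\in J)=\int_J\psi+O(n^{-10})$ for every interval $J$.*

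*(ii) For $|y|\le L+1$, we have $\psi(\mu+y)=\Theta(n^{-1/2})$ and $\psi'(\mu+y)=O(Ln^{-3/2})$.*

*(iii) If all $p_k=\frac12$, then $\psi'(\mu+y)=-\nu y+O(|y|^3n^{-5/2})$ for all $y$, where $\nu=\Theta(n^{-3/2})$ does not depend on $y$.*

*Proof.* Let $\chi(s)=\mathbb Ee^{\mathrm is(X-\mu)}$. Then
$$|\chi(s)|^2=\prod_{k\in B}\big(1-4p_k(1-p_k)\sin^2(sw_k/2)\big).$$
The set $B$ omits at most $L+2$ features. So (G2) and the bound $\sum_kw_k^2\ge4c_0n$ give
$$|\chi(s)|\le e^{-cn\min(s^2,1)}\qquad\text{for }|s|\le n^{12}.$$

Let $G$ be an independent centered Gaussian with standard deviation $\tau=n^{-11}$, and let $\psi$ be the density of $X+G$. Writing $\chi=|\chi|e^{\mathrm i\vartheta}$, Fourier inversion gives
$$\psi(\mu+y)=\frac1{2\pi}\int|\chi(s)|\cos(\vartheta(s)-sy)\,e^{-\tau^2s^2/2}\,ds.$$
The range $|s|>n^{-2/5}$ contributes less than any power of $n$ to this integral, even if the integrand is multiplied by a fixed power of $s$. This follows from the bound on $\chi$ for $|s|\le n^{12}$, and from the Gaussian factor beyond.

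In particular, $\psi=O(n^{-1/2})$ everywhere. Since $|G|\le n^{-10}$ except with probability $2e^{-n^2/2}$, (i) follows.

For $|s|\le1$, each factor of $\chi(s)$ is the characteristic function of a centered variable bounded by $1$, with variance at most $\frac14$. Its real part is at least $1-s^2/8$ and its imaginary part is $O(|s|^3)$. Hence $|\chi(s)|\ge1-ns^2/8$, and we may take $\vartheta(s)=O(n|s|^3)$.

For $|s|\le n^{-2/5}$ and $|y|\le L+1$, the cosine is therefore at least $\frac12$. The range $|s|\le n^{-1/2}$ then gives $\psi(\mu+y)\ge cn^{-1/2}$. Differentiating in $y$ gives
$$|\psi'(\mu+y)|=O\Big(\int(s^2|y|+ns^4)e^{-cns^2}ds\Big)+O(n^{-10})=O(Ln^{-3/2}).$$
This proves (ii).

In case (iii), $\chi(s)=\prod_{k\in B}\cos(sw_k/2)$ is real, and
$$\psi'(\mu+y)=-\frac1{2\pi}\int s\sin(sy)\,\chi(s)\,e^{-\tau^2s^2/2}\,ds.$$
Substitute $\sin(sy)=sy+O(|sy|^3)$, and put $\nu=\frac1{2\pi}\int s^2\chi(s)e^{-\tau^2s^2/2}ds$. The error term is $O(|y|^3n^{-5/2})$. Since $\chi\ge0$ on $[-1,1]$, the bounds above give $\nu=\Theta(n^{-3/2})$. ∎

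### A.3 The Phase Transition

We first rewrite $D(t)=\gamma^t_{i+1}-\gamma^t_i$ in a form valid for every $|\lambda|\le\Lambda$. Put $\Delta=w_{i+1}-w_i$ and $Z_R=\prod_{k\in R}(1+te^{\lambda w_k})$.

A set $U\subseteq B$ has probability $t^{|U|}e^{\lambda w(U)}/Z_B$. Lemma A.2(i) and integration by parts therefore give
$$\sum_{\substack{U\subseteq B\\x\le w(U)<x+\Delta}}t^{|U|}=Z_Be^{-\lambda x}\Big(\int_0^\Delta e^{-\lambda y}\psi(x+y)\,dy+O(n^{-10})\Big).\tag{4}$$

Group the terms of (2) by $V=T\cap A$, and set
$$x_V=q-w_{i+1}-w(V),\qquad Y=tZ_AZ_Be^{-\lambda(q-w_{i+1})}.$$
Write $P(V)=t^{|V|}e^{\lambda w(V)}/Z_A$ for the probability that the random set meets $A$ in $V$. Then $t^{|V|+1}Z_Be^{-\lambda x_V}=Y\,P(V)$. If $V\ne\emptyset$, then $\min T=\min V$. So (4) gives
$$D(t)=Y\Big(\sum_{\emptyset\ne V\subseteq A}P(V)\,d(V)+O(n^{-10})\Big),\tag{5}$$
where, with $\ell=\min V$,
$$d(V)=\int_0^\Delta e^{-\lambda y}\Big(\psi(x_V+y)-\mathbf 1[\ell<i]\,e^{-\lambda w_\ell}\psi(x_V+w_\ell+y)\Big)dy.$$

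The error in (5) includes the terms with $V=\emptyset$. Every nonzero such term has $|w(T)-q|\le1$. Together they therefore contribute $O(Z_Be^{-\lambda q})=O(Y\,P(\emptyset))$, and $P(\emptyset)\le n^{-10}$ by (3).

**Proof of Theorem 3.2.** Take $t_0=1$ when $\beta=\phi$. Let $t\in[t_0(1-L/n),t_0]$.

*Choosing $\lambda$.* The mean $\mu$ is increasing in $\lambda$. Using $we^{-\Lambda w}\le1/\Lambda$, we get
$$\mu(-\Lambda)\le\frac n\Lambda<\varepsilon W,\qquad \mu(\Lambda)\ge w(B)-\frac{2n}{t_0\Lambda}\ge(1-\varepsilon)W.$$
So we can choose $|\lambda|\le\Lambda$ with $\mu(\lambda)=q$.

We also have $\mu(0)=\kappa W+O(L)$ and $0<\mu'\le n/4$. Thus, for any constant $C_2$, we can choose $C$ so that $|q-\kappa W|\ge C\log n$ implies
$$\operatorname{sign}\lambda=\operatorname{sign}(q-\kappa W)\qquad\text{and}\qquad|\lambda|\ge C_2L/n.$$
We also require $C\log n\ge L$.

*The sign of each term.* All arguments of $\psi$ in $d(V)$ are within $L+1$ of $\mu=q$, so Lemma A.2(ii) applies. If $\ell>i$, then $d(V)\ge c\Delta n^{-1/2}\ge n^{-8}$ by (G1).

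If $\ell<i$, write $m=w_\ell$ and $z=x_V+y$. Then
$$\psi(z)-e^{-\lambda m}\psi(z+m)=(1-e^{-\lambda m})\,\psi(z+m)+O(mLn^{-3/2}).$$
The first term on the right has the sign of $\lambda$, and its magnitude is at least $c|\lambda|mn^{-1/2}$. For $C_2$ large enough, it is at least twice the error term. So $d(V)$ has the sign of $\lambda$, and (G1) gives $|d(V)|\ge c\Delta mLn^{-3/2}\ge n^{-8}$.

If $i>L$, only the case $\ell<i$ occurs. Hence, if $\lambda>0$, or if $\lambda<0$ and $i>L$, equation (5) gives
$$\operatorname{sign}D(t)=\operatorname{sign}(q-\kappa W)\qquad\text{and}\qquad|D(t)|\ge\tfrac12Yn^{-8}.\tag{6}$$
Taking $t=t_0$ proves the theorem for $\gamma^{t_0}$.

*The Deegan-Packel index.* We have $\phi_{i+1}-\phi_i=\int_0^1D(t)\,dt/t$. By (6), the integrand has the desired sign throughout $[1-L/n,1]$.

Every explanation has weight in $[q,q+1)$. For $t\ge1-1/n$, it follows that
$$|\mathcal M|\le e^{|\lambda|}e^{-\lambda q}\prod_{k\in N}(1+e^{\lambda w_k})\le e^{|\lambda|}e^{-\lambda q}\,t^{-n}Z_N=O(Y).$$
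So the integral over $[1-L/n,1]$ has magnitude at least $cn^{-9}|\mathcal M|$.

Every explanation also has at least $q$ elements. For $t<1-L/n$, this and (3) give $|D(t)|/t\le t^{q-1}|\mathcal M|\le n^{-10}|\mathcal M|$. This part of the integral is too small to change the sign. ∎

**Proof of Theorem 3.3.** By Theorem 3.2, we may assume $|q-W/2|=O(L)$. Let $i>L$, so that $A=\{1,\dots,L\}$. Apply (5) with $t=t_0=1$ and $\lambda=0$. Then all $p_k=\frac12$ and $\mu=w(B)/2$.

All arguments of $\psi$ are within $O(L)$ of $\mu$. Lemma A.2(iii) gives
$$\begin{aligned}d(V)&=\nu\Delta w_\ell\Big(x_V+\frac\Delta2+\frac{w_\ell}2-\mu+O(L^3/n)\Big)\\&=\nu\Delta w_\ell\Big(q-\frac W2+\frac{w(A)}2-w(V)+\frac{w_\ell}2+O(L^3/n)\Big).\end{aligned}$$
The event $\min V=\ell$ has probability $2^{-\ell}$. Conditioned on it, $w(V)$ has mean $w_\ell+\frac12\sum_{\ell<k\le L}w_k$. Therefore
$$\frac{D(1)}Y=\nu\Delta\sum_{\ell\le L}2^{-\ell}w_\ell\Big(q-\frac W2+\frac12\sum_{k<\ell}w_k+O(L^3/n)\Big)+O(n^{-10}).$$

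Put $h=\sum_{\ell\le n}2^{-\ell}w_\ell$. By (G1), $h\ge n^{-3}/2$ and $\nu\Delta h\ge cn^{-7.5}$. By (3), $2^{-L}\le n^{-10}$. We can therefore extend the sum to all $\ell\le n$ and absorb the last error term, obtaining
$$D(1)=Y\nu\Delta h\,\big(q-q^*+O(L^3/n)\big).\qquad∎$$

**Proof of Proposition 3.4.** Let $i\ge3$, so that $1,2\in A$. By Lemma 3.1,
$$\eta_{i+1}-\eta_i\le|\{U\in\mathcal U_i:1\in U\}|-|\{U\in\mathcal U_i:1,2\notin U\}|.$$

Take $t=t_0=1$, and choose $\lambda$ with $\mu=q$ as above. Then $\lambda<0$ and $q\ge\sigma(\lambda)w(B)$. So $\sigma(\lambda)\le\frac16+o(1)\le\frac15$, that is, $e^\lambda\le\frac14$. Since all $w_k\ge\frac12$, every $p_k$ is at most $\frac13$.

By Lemma A.2(ii), $\psi(q+y)=(1+o(1))\psi(q)$ for $|y|\le L+1$. By (4) and (G1), the number of $U\in\mathcal U_i$ with $U\cap A=V$ is
$$(1+o(1))\,Y\,P(V)\,\psi(q)\int_0^\Delta e^{-\lambda y}dy,$$
uniformly over all $V\subseteq A$. The ratio of the two counts above is thus
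$$(1+o(1))\frac{p_1}{(1-p_1)(1-p_2)}\le\frac34+o(1).$$
Hence $\eta_{i+1}<\eta_i$. The first two inequalities of the proposition are part of Lemma 3.1. ∎

### A.4 The Logistic Law

**Proof of Theorem 3.5.** Here constants depend only on $a$ and $\varepsilon$. The bounds on $q$ give $\sigma(|\lambda|a)\le1-\varepsilon$, so $\lambda$ is bounded.

Let $P$ be the product measure with marginals $p_k=\sigma(\lambda w_k)$, which are bounded away from $0$ and $1$. Then $P(S)$ is proportional to $e^{\lambda w(S)}$, and $X=w(S)$ has mean $q$.

We first show that $P(\mathcal M)\ge n^{-O(1)}$. Conditioning on all features but one gives $\mathbb E|X-q|\ge c$. Since $X-q$ is centered and bounded by $n$, both $P(X<q)$ and $P(X>q)$ are at least $c/n$.

Draw two independent sets from $P$, and change the first into the second one coordinate at a time. Each intermediate set has law $P$. With probability at least $c/n^2$, the weight starts below $q$ and ends above it. In that case some intermediate set has weight in $[q,q+1)$. A union bound gives $P(q\le X<q+1)\ge c/n^3$.

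Any set with weight in $[q,q+1)$ becomes an explanation after deleting fewer than $1/a$ features. Each explanation arises in this way from at most $(n+1)^{1/a}$ sets, each at most $e^{|\lambda|}$ times as likely as the explanation itself. So $P(\mathcal M)\ge n^{-O(1)}$.

Now let $Q$ be the distribution on $\mathcal M$ proportional to $\omega(|S|)$. Its marginals are the $\bar\beta_i$. Every $S\in\mathcal M$ has weight in $[q,q+1)$, so
$$P(S)\ge e^{-|\lambda|}\frac{P(\mathcal M)}{|\mathcal M|},\qquad Q(S)\le\frac\Gamma{|\mathcal M|}.$$
Hence the relative entropy satisfies $\mathrm{KL}(Q\|P)\le\log\Gamma+O(\log n)$.

Since $P$ is a product measure, $\mathrm{KL}(Q\|P)$ is at least the sum of the relative entropies of the marginals. By Pinsker's inequality, that sum is at least $2\sum_i(\bar\beta_i-p_i)^2$. ∎

### A.5 Dominance

Suppose that $i$ dominates $j$, and that $T+j\in\mathcal M$ with $T\subseteq N\setminus\{i,j\}$. Then $T+i$ is sufficient and $T$ is not. So we can fix a set $U(T)\subseteq T$ with $U(T)+i\in\mathcal M$.

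**Proof of Proposition 3.6.** If $\mathcal M_j$ is empty, there is nothing to prove. Otherwise, a smallest explanation containing $j$ either contains $i$, or has the form $T+j$ above. In the second case, $U(T)+i$ is no larger. Thus $\rho_i\ge\rho_j$. ∎

**Proof of Theorem 3.7.** Clearly (1) implies (2).

Assume (2), and fix $k\le n-2$. Take $k-1$ features of weight $n$, one of weight $2$, and $n-k$ of weight $1$, with quota $(k-1)n+2$. This pads a game used by Freixas and Kurz (2016). Each explanation consists of all features of weight $n$, together with either the feature of weight $2$ or two features of weight $1$. The feature of weight $2$ scores $\omega(k)$, and each feature of weight $1$ scores $(n-k-1)\omega(k+1)$. This gives (3).

Assume (3), and let $i$ dominate $j$. Fix $U\subseteq N\setminus\{i,j\}$ with $U+i\in\mathcal M$, and put $k=|U|+1$ and $m=n-k-1$. As $T$ ranges over the sets with $U(T)=U$, the differences $T\setminus U$ form an antichain in a ground set of size $m$. Iterating (3) gives
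$$\omega(k+r)\le\omega(k)\frac{(m-r)!}{m!}\le\omega(k)\Big/\binom mr\qquad(0\le r\le m).$$
The LYM inequality (Lubell, 1966) states that $\sum_{R}1/\binom m{|R|}\le1$ for every antichain of subsets $R$ of an $m$-element set. Hence
$$\sum_{T:\,U(T)=U}\omega(|T|+1)\le\omega(|U|+1).\tag{7}$$
Summing over $U$, and adding the explanations that contain both $i$ and $j$, gives $\beta^\omega_j\le\beta^\omega_i$.

Finally, suppose that the inequalities in (3) are strict. Then (7) is an equality only if its sum consists of the single term $T=U$. So $\beta^\omega_i=\beta^\omega_j$ forces $U+j\in\mathcal M$ for every $U\subseteq N\setminus\{i,j\}$ with $U+i\in\mathcal M$. In that case $j$ dominates $i$, and the two features are interchangeable. ∎
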